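# A short proof that the isolation forest detects the support of a univariate distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelletier (2024) proved that, for a random sample of size $n$ on the real line, the average isolation height divided by $\log n$ tends almost surely to 2 inside the support of the distribution and to 1 on its boundary. His result rests on the exact distribution of the height of a data point. We give a short and self-contained proof of both results. The distribution is obtained by averaging over the first split. The limit, including its uniformity, follows from two integral comparisons and three union bounds. The proof also needs weaker assumptions: local upper and lower bounds on the density replace differentiability, and finite moments replace sub-exponential tails.

**Keywords**—Isolation forest, Anomaly detection, Poisson binomial distribution, Spacings, Support estimation.

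## 1 Introduction

An anomaly detector ranks observations by how poorly they fit with the rest of a data set. The isolation forest of Liu et al. (2008, 2012) does this by cutting the data at random until each point stands alone. The number of cuts spent on a point is its *height*, and a small average height signals an anomaly.

Pelletier (2024) determined what this score measures in dimension one. He first showed that the height of a data point is distributed as a sum of independent Bernoulli variables (his Theorem 5). From this he derived his main conclusion, that on a large random sample the score detects the support of the distribution and, to first order, ignores the density (his Theorems 7 and 8 and Corollary 9). The first step identifies isolation trees with the weighted search trees of Seidel and Aragon (1996), expresses leaf heights through ancestor variables, and uses the independence of records. The second transfers the problem to uniform order statistics by Taylor expansions of the quantile function. It then uses exponential spacings, the independence of certain Beta ratios, and the inequalities of Bennett and of Dvoretzky, Kiefer and Wolfowitz.

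Parts of the finite sample result have other proofs. Souto Arias et al. (2022) found the moment generating function of the height of an extreme data point by conditioning on the first split, and theirs is the closest precedent for our first argument. Morales et al. (2022) computed ancestor probabilities for the intervals between data points. Zheng et al. (2025) obtained the mean height from a Markov chain. Szalai and Horváth (2026, Appendix A) report an algebraic derivation of the mean, with which we have not made a detailed comparison. Jain et al. (2026) derive the mean in one paragraph, by attaching an exponential clock to each interval. To reach the full distribution by their route, one also needs the independence of records, as in Pelletier's proof and in the analysis of binary search trees by Devroye (1988).

For large samples, the closest later work is again Jain et al. (2026). They expand the height, averaged over the sample as well as the tree, up to its constant term, for positive Lipschitz densities on a compact interval. They too use exponential spacings, Beta ratios and a transfer from the uniform distribution. Their expansion is finer than the limit considered here, but it is not an almost sure uniform statement, and it excludes unbounded supports.

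Here we prove Pelletier's limit theorem, together with his finite sample theorem, directly from the definition of the algorithm. Two observations suffice. First, the product formula that expresses the independence of the cuts is preserved by averaging over the first split. This gives the whole distribution at once, with no auxiliary random structure and no recurrence to solve. Second, each side of a data point contributes to its mean height a Riemann sum for $\int ds/s$, cut off at the scale of the spacings. To first order in $\log n$, this scale needs to be known only up to a factor $n^{\epsilon}$, and union bounds give that precision at all the points simultaneously.

Section 2 fixes the notation. The finite sample results are stated in Section 3 and the limit theorem in Section 4. Section 5 comments on the method, and Section 6 contains the proofs. The Appendix gives an example showing that uniform convergence can fail on unbounded sets.

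## 2 Isolation trees on the real line

Let $\mathcal D=\{x_1<\dots<x_n\}\subset\mathbb R$. If $n=1$, the *isolation tree* $\mathcal T$ on $\mathcal D$ is a single leaf. If $n\ge2$, its root carries a *split value* $\tau$, drawn uniformly from $[x_1,x_n]$. Given $\tau$, the left and right subtrees are independent isolation trees on $\mathcal D\cap(-\infty,\tau]$ and $\mathcal D\cap(\tau,\infty)$. With probability one no split value is a data point, and we disregard the null event on which this fails.

A point $x\in\mathbb R$ travels from the root to a leaf, turning left at a node if $x$ is at most the split value and right otherwise. Its *height* $h_{\mathcal T}(x)$ is the number of split values on this path.

The *gaps* of $\mathcal D$ are the intervals $I_j=(x_j,x_{j+1})$, for $1\le j\le n-1$. Given a data point $y$, we say that a gap $I$ is *cut for* $y$ if some split value on the path of $y$ lies in $I$. We put

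$$
p_y(I)=\frac{|I|}{|I|+\operatorname{dist}(y,I)},
$$

which is the length of $I$ divided by the distance from $y$ to the far end of $I$. This number depends on $y$ and $I$ only, and not on the rest of the data. Its sums over the gaps on the left and on the right of $x_i$ are

$$
A_i=\sum_{j=1}^{i-1}\frac{x_{j+1}-x_j}{x_i-x_j}
\qquad\text{and}\qquad
B_i=\sum_{j=i}^{n-1}\frac{x_{j+1}-x_j}{x_{j+1}-x_i}. \tag{1}
$$

Empty sums equal 0 and empty products equal 1. The reflection $x\mapsto-x$ exchanges the roles of the two sums.

## 3 The heights over a finite sample

The first result contains Theorem 5 of Pelletier (2024).

**Theorem 1.** *Let $y=x_i$ be a data point, and let $\xi_j$ be the indicator that $I_j$ is cut for $y$. Then $\xi_1,\dots,\xi_{n-1}$ are independent, $\mathbb P(\xi_j=1)=p_y(I_j)$, and*

$$
h_{\mathcal T}(y)=\sum_{j<i}\xi_j+\sum_{j\ge i}\xi_j .
$$

*In particular, the two sums are independent Poisson binomial variables, and*

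$$
\mathbb E[h_{\mathcal T}(y)]=A_i+B_i,
\qquad
\mathbb V[h_{\mathcal T}(y)]=\sum_{j=1}^{n-1}p_y(I_j)\bigl(1-p_y(I_j)\bigr).
$$

Away from the data, the average height is given by linear interpolation. This fact is also known (Pelletier, 2024, Proposition 6; Zheng et al., 2025), and we prove it by the same conditioning as Theorem 1.

**Proposition 2.** *The function $x\mapsto\mathbb E[h_{\mathcal T}(x)]$ is constant on $(-\infty,x_1]$, constant on $[x_n,\infty)$, and affine on each interval $[x_j,x_{j+1}]$.*

## 4 Asymptotic analysis

Let $X_1,X_2,\dots$ be independent random variables with distribution function $F$ and density $f$. Throughout, we assume that

$$
\mathbb E|X_1|^k<\infty\qquad\text{for every integer }k\ge1. \tag{2}
$$

Sub-exponential distributions satisfy (2), since their moment generating function is finite near 0. Let $\mathcal T$ be an isolation tree on the first $n$ observations, let $X_{(1)}<\dots<X_{(n)}$ be their order statistics, and put

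$$
H_n(x)=\mathbb E[h_{\mathcal T}(x)\mid X_1,\dots,X_n].
$$

From now on $A_i$ and $B_i$ denote the sums (1) for the ordered sample, so that $H_n(X_{(i)})=A_i+B_i$ by Theorem 1.

We call a compact interval of positive length *regular* if there are constants $0<m\le M<\infty$ such that $m\le f\le M$ almost everywhere on it. The key step is that a regular interval on one side of an observation contributes about $\log n$ to its average height.

**Lemma 3.** *Let $[a,c]$ be regular and let $a<b<c$. Then, almost surely as $n\to\infty$,*

$$
\max_{i\,:\,X_{(i)}\in[a,b]}\left|\frac{B_i}{\log n}-1\right|\to0
\qquad\text{and}\qquad
\max_{i\,:\,X_{(i)}\in[b,c]}\left|\frac{A_i}{\log n}-1\right|\to0 .
$$

An interior point has two such sides and a boundary point has one. This gives the main theorem.

**Theorem 4.** *Assume (2).*

*(i) If $[a,b]$ lies in the interior of a regular interval, then*

$$
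\sup_{x\in[a,b]}\left|\frac{H_n(x)}{\log n}-2\right|\to0\qquad\text{almost surely.}
$$

*(ii) Let $-\infty\le a<b\le\infty$ be such that $\mathbb P(a<X_1<b)=0$. Suppose that $a$, if finite, is the right endpoint of a regular interval, and that $b$, if finite, is the left endpoint of a regular interval. Then*

$$
\sup_{x\in[a,b]\cap\mathbb R}\left|\frac{H_n(x)}{\log n}-1\right|\to0\qquad\text{almost surely.}
$$

We now record the forms in which Pelletier (2024) states the result. Statements (i) and (iii) below contain his Theorem 7, statement (ii) contains his Theorem 8, and statement (iv) gives his Corollary 9 (see Remark 6). We write $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ and we denote by $\mathcal S$ the support of the distribution.

**Corollary 5.** *Assume (2). Each of the following limits holds almost surely.*

*(i) Let $0<p<1$ and suppose that $f$ is continuous and positive at $F^{-1}(p)$. If $i_n/n\to p$, then $H_n(X_{(i_n)})/\log n\to2$.*

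*(ii) Let $0<p_1<p_2<1$ and suppose that $f$ is continuous and positive at each point of $[F^{-1}(p_1),F^{-1}(p_2)]$. Then $H_n(X_{(\lfloor pn\rfloor)})/\log n\to2$ uniformly over $p\in[p_1,p_2]$.*

*(iii) If $\inf\mathcal S$ is finite and $f$ has a finite positive right limit there, then $H_n(X_{(1)})/\log n\to1$. If $\sup\mathcal S$ is finite and $f$ has a finite positive left limit there, then $H_n(X_{(n)})/\log n\to1$.*

*(iv) Suppose that $\partial\mathcal S$ is finite, that $f$ is continuous on the interior $\mathring{\mathcal S}$, and that $f$ has a finite positive limit from within $\mathring{\mathcal S}$ at each point of $\partial\mathcal S$. Then $H_n/\log n\to2$ uniformly on every compact subset of $\mathring{\mathcal S}$ on which $f>0$, and $H_n/\log n\to1$ uniformly on $\mathbb R\setminus\mathring{\mathcal S}$.*

**Remark 6.** *Pelletier's Corollary 9 asserts uniform convergence on closed sets $\mathcal K\subset\mathring{\mathcal S}$ with $\inf_{\mathcal K}f>0$. Such sets are compact whenever $\mathcal S$ is bounded or $f$ vanishes at infinity. In general, "closed" has to be read as "compact", because the assertion can fail for an unbounded $\mathcal K$. The Appendix gives an example.*

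## 5 Discussion

**Source of the simplification.** The upper integral comparison used below already appears in Pelletier (2024), where it bounds the variance and the terms of $B_i$ beyond the first $n/\log n$. Most of his asymptotic proof is devoted to those first $n/\log n$ terms. We apply the comparison to all but a bounded number of terms, and we pair it with a lower comparison in which the integrand is shifted by the largest nearby spacing. The distribution of the individual terms then plays no role, so no reduction to uniform variables is needed. Our bounds on the spacings are crude versions of classical ones (see, for instance, Devroye, 1981), and we prove them in place.

**Rate of convergence.** If $F$ is sub-exponential, the proof can be run with $\epsilon=(\log n)^{-1/2}$. The first two bounds in (8) remain summable, because $n^\epsilon/\log n\to\infty$ and $M^k=n^{o(1)}$. The third can be replaced by $Cn\exp(-\lambda n^\epsilon)$ for some constants $C,\lambda>0$. Inequality (9) then shows that both suprema in Theorem 4 are almost surely $O((\log n)^{-1/2})$. The method does not give the constant term found by Jain et al. (2026).

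## 6 Proofs

Section 6.1 proves the results of Section 3, and Section 6.2 those of Section 4. The only probabilistic results that we quote are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

### 6.1 Non asymptotic setting

#### 6.1.1 Proof of Theorem 1

Once a gap has been cut for $y$, it lies outside the range of the data that remain with $y$. Hence no gap is cut twice, and $h_{\mathcal T}(y)=\sum_j\xi_j$. It remains to prove that, for every set $\mathcal J$ of gaps,

$$
\mathbb P(\text{every gap in }\mathcal J\text{ is cut for }y)=\pi,
\qquad\text{where }\pi:=\prod_{I\in\mathcal J}p_y(I). \tag{3}
$$

We use induction on $n$. The case $n=1$ is trivial. For $n\ge2$, let $q(t)$ be the conditional probability of the event in (3) given that the root split is $\tau=t$.

If $y<t<x_n$, then $y$ continues in the smaller data set $\mathcal D\cap(-\infty,t]$. The gaps of this set are the gaps of $\mathcal D$ lying entirely to the left of $t$, and their values $p_y(I)$ are unchanged. If $\mathcal J$ has no gap to the right of $y$, the induction hypothesis gives $q(t)=\pi$. Otherwise, let $I=(u,v)$ be the rightmost gap in $\mathcal J$. The induction hypothesis now gives

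$$
q(t)=
\begin{cases}
0 & \text{if } y<t<u \quad(I\text{ is discarded uncut}),\\
\pi/p_y(I) & \text{if } u<t<v \quad(\mathcal J\setminus\{I\}\text{ remains to be cut}),\\
\pi & \text{if } v<t<x_n \quad(\mathcal J\text{ remains to be cut}).
\end{cases}
$$

Since $(v-u)/p_y(I)=v-y$, in both cases we have

$$
\int_y^{x_n}q(t)\,dt=\pi\,(x_n-y).
$$

By symmetry, $\int_{x_1}^{y}q(t)\,dt=\pi\,(y-x_1)$. Adding the two integrals and dividing by $x_n-x_1$ proves (3). $\square$

#### 6.1.2 Proof of Proposition 2

All split values lie in $(x_1,x_n)$. Thus every $x\le x_1$ follows the path of $x_1$, and every $x\ge x_n$ follows the path of $x_n$. This proves the first two assertions.

For the third, we use induction on $n$. Let $u<v$ be consecutive data points, and put $g_t(x)=\mathbb E[h_{\mathcal T}(x)\mid\tau=t]$ for $x\in[u,v]$. If $t\notin[u,v]$, then all of $[u,v]$ enters one subtree, where $u$ and $v$ are still consecutive data points, so $g_t$ is affine by induction.

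If $t\in(u,v)$, then the subtrees are grown on $\mathcal D\cap(-\infty,u]$ and $\mathcal D\cap[v,\infty)$, whatever the value of $t$. By the first two assertions, there are constants $\alpha$ and $\beta$, not depending on $t$, such that $g_t(x)=\alpha$ for $x\le t$ and $g_t(x)=\beta$ for $x>t$. Hence

$$
\int_u^v g_t(x)\,dt=\alpha(v-x)+\beta(x-u),
$$

which is affine in $x$. Therefore $\mathbb E[h_{\mathcal T}(x)]=(x_n-x_1)^{-1}\int_{x_1}^{x_n}g_t(x)\,dt$ is affine on $[u,v]$. $\square$

### 6.2 Asymptotics in a random design

For $t<X_{(n)}$, let $t^+$ be the smallest observation greater than $t$. Since $t^+$ is constant on each gap, (1) can be written as

$$
B_i=\int_{X_{(i)}}^{X_{(n)}}\frac{dt}{t^+-X_{(i)}}. \tag{4}
$$

Each gap contributes at most 1 to $B_i$. Using this for the first $k$ gaps, and $t^+\ge t$ for the others, we get

$$
B_i\le k+\log\frac{X_{(n)}-X_{(1)}}{X_{(i+k)}-X_{(i)}}
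\qquad\text{for }1\le k\le n-i. \tag{5}
$$

If $k>n-i$, then simply $B_i\le k$.

#### 6.2.1 Proof of Lemma 3

By reflection it suffices to treat $B_i$. Let $m$ and $M$ be the bounds for $f$ on $[a,c]$, and let $\eta=(c-b)/2$. Fix $\epsilon\in(0,1)$ and put $k=\lceil4/\epsilon\rceil$.

**Spacings.** We claim that almost surely, for all large $n$, every observation $z\in[a,b+\eta]$ satisfies

$$
\begin{aligned}
&(z,\,z+n^{-1+\epsilon}]\ \text{ contains at least one observation},\\
&(z,\,z+n^{-1-\epsilon}]\ \text{ contains fewer than }k\text{ observations},
\end{aligned} \tag{6}
$$

and that moreover

$$
X_{(n)}-X_{(1)}\le n^{\epsilon}. \tag{7}
$$

Take $n\ge2$ so large that $n^{-1+\epsilon}\le\eta$. Then both intervals in (6) lie in $[a,c]$. For (6), we condition on $X_\ell=z$ and take a union bound over $\ell\le n$. For (7), we use a union bound and Markov's inequality. The three properties fail with probabilities at most, respectively,

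$$
\begin{aligned}
n\,(1-mn^{-1+\epsilon})^{n-1}&\le n\exp(-mn^{\epsilon}/2),\\
n\binom{n-1}{k}(Mn^{-1-\epsilon})^k&\le M^k\,n^{-3},\\
n\,\mathbb P(|X_1|>n^\epsilon/2)&\le 2^k\,\mathbb E|X_1|^k\;n^{-3}.
\end{aligned} \tag{8}
$$

These bounds are summable in $n$, so the claim follows from the Borel–Cantelli lemma.

**Integral comparison.** Suppose that (6) and (7) hold, and let $y=X_{(i)}\in[a,b]$. For $t\in[y,y+\eta]$, the largest observation $z\le t$ lies in $[a,b+\eta]$. By the first line of (6), $t^+$ exists and $t^+\le t+n^{-1+\epsilon}$. Hence (4) gives

$$
B_i\ge\int_0^\eta\frac{ds}{s+n^{-1+\epsilon}}\ge\log\bigl(\eta\,n^{1-\epsilon}\bigr).
$$

By the second line of (6), $X_{(i+k)}-y>n^{-1-\epsilon}$ whenever $i+k\le n$. We insert this and (7) in (5). Together with the lower bound, this yields

$$
(1-\epsilon)\log n+\log\eta\;\le\;B_i\;\le\;(1+2\epsilon)\log n+k, \tag{9}
$$

simultaneously for all $i$ with $X_{(i)}\in[a,b]$. Divide by $\log n$, let $n\to\infty$, and then let $\epsilon\to0$ along a sequence. $\square$

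#### 6.2.2 Proof of Theorem 4

We use the fact that a fixed interval of positive probability almost surely contains an observation for all large $n$.

*(i)* Choose $\eta>0$ such that $[a-2\eta,b+2\eta]$ is regular. By Lemma 3, $H_n(X_{(i)})/\log n=(A_i+B_i)/\log n$ tends to 2 uniformly over the observations in $[a-\eta,b+\eta]$. For all large $n$, both $[a-\eta,a]$ and $[b,b+\eta]$ contain an observation. Proposition 2 then expresses each $H_n(x)$, for $x\in[a,b]$, as a convex combination of values of $H_n$ at observations in $[a-\eta,b+\eta]$. This proves (i).

*(ii)* Suppose that $a$ is finite, and choose $\eta>0$ such that $[a-2\eta,a]$ is regular. For all large $n$, the largest observation $X_{(i)}\le a$ exists and lies in $[a-\eta,a]$. Lemma 3 gives $A_i/\log n\to1$.

If $i=n$, then $B_i=0$. Otherwise $b$ is finite and $X_{(i+1)}-X_{(i)}\ge b-a$. For each $\epsilon\in(0,1)$, inequality (5) with $k=1$ and (7) then give

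$$
0\le B_i\le1+\epsilon\log n-\log(b-a)
$$

for all large $n$. Thus $B_i/\log n\to0$, and so $H_n(X_{(i)})/\log n\to1$.

By reflection, the same limit holds at the smallest observation in $[b,\infty)$ when $b$ is finite. By Proposition 2, each $H_n(x)$ with $x\in[a,b]\cap\mathbb R$ is a convex combination of the values at these two observations, or equals the value at the only one of them if $a$ or $b$ is infinite. This proves (ii). $\square$

#### 6.2.3 Proof of Corollary 5

We treat (i) and (ii) together, setting $p_1=p_2=p$ in case (i). By continuity and compactness, there are $a<F^{-1}(p_1)$ and $b>F^{-1}(p_2)$ such that $[a,b]$ lies in the interior of a regular interval. Then $F(a)<p_1\le p_2<F(b)$. By the strong law of large numbers, the proportions of observations below $a$ and below $b$ tend to $F(a)$ and $F(b)$. Hence all the order statistics in question lie in $[a,b]$ for large $n$, and Theorem 4(i) applies.

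For (iii), Proposition 2 gives $H_n(X_{(1)})=H_n(\inf\mathcal S)$, and we apply Theorem 4(ii) to the interval $(-\infty,\inf\mathcal S)$. The other endpoint is symmetric.

For (iv), the open set $\{x\in\mathring{\mathcal S}:f(x)>0\}$ is covered by the interiors of countably many intervals to which Theorem 4(i) applies, and any compact subset is covered by finitely many of them. Next, $\mathcal S$ has finite boundary and no isolated point, so it is a finite union of disjoint closed intervals of positive length. Thus $\mathbb R\setminus\mathring{\mathcal S}$ is a finite union of intervals to which Theorem 4(ii) applies. $\square$

## A Auxiliary result: failure of uniformity on an unbounded set

This appendix justifies Remark 6 and is not used in the proofs above. Let $\varphi:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Let $f$ be the density proportional to

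$$
e^{-x^2}+\sum_{j\ge1}\varphi\bigl(e^{j^2}(x-j)\bigr).
$$

The terms of the series have disjoint supports, so $f$ is smooth, positive and bounded. Its moment generating function is finite everywhere, so the distribution is sub-exponential. The set $\mathcal K=\{1,2,\dots\}$ is closed, lies in $\mathring{\mathcal S}=\mathbb R$, and satisfies $\inf_{\mathcal K}f>0$.

The upper bound in (9) uses only (2) and the inequality $f\le M$, which here holds on the whole line. By reflection, $\limsup_n A_n/\log n\le1$ almost surely. For every $n$, the set $\mathcal K$ contains a point $x>X_{(n)}$, and $H_n(x)=A_n$ at that point by Proposition 2. Therefore

$$
\liminf_{n\to\infty}\ \sup_{x\in\mathcal K}\left|\frac{H_n(x)}{\log n}-2\right|\ge1\qquad\text{almost surely.}
$$

## References

Devroye, L. (1981). Laws of the iterated logarithm for order statistics of uniform spacings. *The Annals of Probability*, *9*(5), 860–867.

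Devroye, L. (1988). Applications of the theory of records in the study of random trees. *Acta Informatica*, *26*, 123–130.

Jain, S., Seth, A., & Tomar, Y. (2026). Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656.

Liu, F. T., Ting, K. M., & Zhou, Z.-H. (2008). Isolation forest. *Eighth IEEE International Conference on Data Mining*, 413–422.

Liu, F. T., Ting, K. M., & Zhou, Z.-H. (2012). Isolation-based anomaly detection. *ACM Transactions on Knowledge Discovery from Data*, *6*(1), 1–39.

Morales, F. A., Ramírez, J. M., & Ramos, E. A. (2022). A mathematical assessment of the isolation random forest method for anomaly detection in big data. *Mathematical Methods in the Applied Sciences*. arXiv:2004.04512.

Pelletier, B. (2024). On the statistical properties of the isolation forest anomaly detection method. *Electronic Journal of Statistics*, *18*(2), 4322–4381. Results are numbered here as in the version of July 15, 2024.

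Seidel, R., & Aragon, C. (1996). Randomized search trees. *Algorithmica*, *16*(4–5), 464–497.

Souto Arias, L. A., Oosterlee, C. W., & Cirillo, P. (2022). AIDA: Analytic isolation and distance-based anomaly detection algorithm. arXiv:2212.02645.

Szalai, M. D., & Horváth, G. (2026). RIFT: Relative isolation from trees for anomaly detection. arXiv:2610.12244.

Zheng, Q.-C., Zhang, S.-Q., Lyu, S.-H., Jiang, Y., & Zhou, Z.-H. (2025). Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825.
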